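\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,bm}
\usepackage[most]{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist{nosep,leftmargin=.9cm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{cl}[tm]{Claim}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newcommand{\D}{\mathcal D_n}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\poly}{{\rm poly}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}
\title{\Large\bf Finding a Nash equilibrium of a random win-lose game in optimal expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random win-lose game, the entries of the two $n\times n$ payoff matrices are independent Bernoulli variables with a common parameter $p\in(0,1)$. Collevecchio, Lugosi, Vetta and Zhang showed how to find a Nash equilibrium in expected time $O(n^2)$ when $p$ avoids two intervals. We determine the complexity of this problem for every $p$, up to an absolute constant factor. For algorithms that have random access to the payoffs and never err, the optimal expected running time is
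\[
\Theta\left(\min\left\{p^{-2},\ n+p^{-3/2},\ (e^{np}-1)/p\right\}\right).
\]
One deterministic algorithm, which is not told $p$, attains this bound. The lower bound holds for randomized algorithms that know $p$. In particular, expected time $O((n/\log n)^{3/2})$, which is sublinear in the size of the input, suffices for all $p$, and no smaller order does.
\end{abstract}

\section{Introduction}
Every finite game has a mixed Nash equilibrium (MNE)~\cite{Nash51}, although it need not have a pure one (PNE). Nash's theorem says nothing about the effort needed to locate an equilibrium. This paper determines that effort, on average, for a basic model of random two-player games.

\subsection{Computing a Nash equilibrium}
In the worst case the problem is PPAD-complete~\cite{DGP09,CDT09}. It remains so for \emph{win-lose} bimatrix games, whose payoffs lie in $\{0,1\}$~\cite{AKV05}; see also~\cite{BFGS26} for sparse win-lose games. There is an informational obstacle as well: on some $n\times n$ win-lose games, a deterministic algorithm has to read $\Omega(n^2)$ payoffs~\cite{FS13}.

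Random games are easier. For Gaussian or uniform payoffs, B\'ar\'any, Vempala and Vetta~\cite{BVV07} gave an algorithm that runs in polynomial time with high probability, and they asked for expected polynomial time. Collevecchio, Lugosi, Vetta and Zhang~\cite{CLVZ25} took up this question for Bernoulli payoffs with parameter $p$. They obtained expected time $O(n^2)$ in the ranges
\[
p\le 0.3849\,n^{-1},\qquad (\log n)^9n^{-1}\le p\le e^{-52}2^{-8}n^{-1/2},\qquad p\ge 0.977\,n^{-1/2}.
\]
Their algorithm looks for a PNE, then for an equilibrium whose support size is chosen according to $p$, and finally calls the Lemke--Howson algorithm. They left the two remaining intervals open. We cover all $p$, reduce the quadratic bound by a polynomial factor throughout, and prove that the resulting bound is optimal.

\subsection{Overview and results}
Call an algorithm \emph{exact} if it returns a Nash equilibrium of every win-lose game (with probability one, if it is randomized). Reading one payoff entry takes one step. Define
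\[
\Phi(n,p):=\min\left\{\frac1{p^2},\ \ n+\frac1{p^{3/2}},\ \ \frac{e^{np}-1}{p}\right\}.
\]

\begin{tcolorbox}
\begin{tm}\label{tm:main}
Let $n\ge3$ and $0<p<1$, and let the $2n^2$ payoffs of an $n\times n$ bimatrix game be independent Bernoulli variables with parameter $p$.
\begin{enumerate}
\item[(i)] There is a deterministic exact algorithm, not depending on $p$, whose expected running time is $O(\Phi(n,p))$. The implied constant is absolute.
\item[(ii)] Every exact algorithm reads at least $\Phi(n,p)/70$ payoffs in expectation, even if it is randomized and depends on $p$.
\end{enumerate}
\end{tm}
\end{tcolorbox}

Table~\ref{tab} evaluates $\Phi$ in the main cases. If $np\le0.4\log n$ then $\Phi\le ne^{np}\le n^{1.4}$, and otherwise $\Phi\le n+p^{-3/2}$. Hence $\sup_p\Phi(n,p)=\Theta((n/\log n)^{3/2})$, and this order is reached at $p=2\log n/n$. For $2\log n/n\le p\le n^{-2/3}$ we also show that $\Omega(\Phi)$ payoffs must be read merely to succeed with constant probability (Theorem~\ref{tm:error}).

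\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Density ($c>0$ fixed) & Optimal expected time & Equilibrium found\\ \hline\hline
$p\sim cn^{-a}$, \ $a\ge1$ & $\Theta(n)$ & PNE with payoffs $(0,0)$\\ \hline
$p\sim c\log n/n$, \ $c<1/2$ & $n^{1+c+o(1)}$ & PNE with payoffs $(0,0)$\\ \hline
$p\sim c\log n/n$, \ $c>1/2$ & $\Theta((n/\log n)^{3/2})$ & MNE on a cycle\\ \hline
$p\sim cn^{-a}$, \ $2/3\le a<1$ & $\Theta(n^{3a/2})$ & MNE on a cycle\\ \hline
$p\sim cn^{-a}$, \ $1/2\le a\le2/3$ & $\Theta(n)$ & MNE on a cycle\\ \hline
$p\sim cn^{-a}$, \ $0\le a<1/2$ & $\Theta(n^{2a})$ & PNE with payoffs $(1,1)$\\ \hline
\end{tabular}
\caption{Consequences of Theorem~\ref{tm:main}.}\label{tab}
\end{table}

The algorithm, set out in Section~\ref{sec:prelim}, runs three fast searches alongside a slower fallback. Two of the searches are elementary and look for a PNE (Section~\ref{sec:pure}). Section~\ref{sec:struct} describes the structures in the digraph of the game that yield MNE. The third search (Section~\ref{sec:trees}) grows two trees until an arc joins them and closes a short cycle. Closing the cycle costs about $p^{-3/2}$ steps, and checking it costs about $n$ steps per vertex.

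The failure probabilities of these searches are small enough to pay for a quasi-polynomial fallback, but not for an exponential one. Section~\ref{sec:fall} supplies a suitable fallback for every $p$. For small $p$, a switching argument shows that a digraph with no usable short cycle is nearly acyclic, apart from an event of probability $n^{-\Omega(n)}$. A counting argument shows that nearly acyclic games without a PNE contribute an exponentially small expected number of candidate supports. Section~\ref{sec:lower} proves the lower bounds.

\subsection{Related work on random games and random graphs}
The number of equilibria of a random game is studied in~\cite{GGN68,RS00,MB05}, and its best-response cycles in~\cite{KLZ26}. The use of cycles in a digraph to solve win-lose games goes back to~\cite{CLR06,AOV07}. From~\cite{CLVZ25} we take the three-step shape of the fallback, and the plan of showing that cycles are plentiful and are unlikely all to be spoiled. Lemma~\ref{lm:switch} replaces the union bound used there for the second task.

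The quantity $p^{-3/2}$ is familiar as the number of queries needed to find a triangle in a random graph; see Ferber, Krivelevich, Sudakov and Vieira~\cite{FKSV15} and Conlon, Fox, Grinshpun and He~\cite[Theorem~13]{CFGH18}. The same birthday effect is at work here. Our analysis of a graph search through a fixed sequence of coin tosses follows Krivelevich and Sudakov~\cite{KS13}. Lower bounds obtained by filling in unread payoffs adversarially appear in~\cite{FGGS13,FS13}. For the probability that a random digraph is exactly acyclic, see~\cite{DPRRW20}.

\section{Nash equilibria in win-lose games}\label{sec:prelim}
This section fixes the model and describes how the parts of the algorithm fit together.

\subsection{Preliminaries}
Let $\bm A=(a(i,j))$ and $\bm B=(b(i,j))$ be the payoff matrices of the row player and the column player. A pair of mixed strategies $(\bm x,\bm y)$ is a \emph{Nash equilibrium} if each pure strategy in either support is a best response to the opponent's mixed strategy.

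As in~\cite{CLVZ25}, we represent the game by a bipartite digraph $\D$ on $V=R\cup C$, with rows $R=\{r_1,\dots,r_n\}$ and columns $C=\{c_1,\dots,c_n\}$. The pair $(r_i,c_j)$ is an arc when $b(i,j)=1$, and $(c_j,r_i)$ is an arc when $a(i,j)=1$. Thus \emph{a vertex earns the total probability that the opponent places on its in-neighbours}. Cycles are always directed, and $|H|$ is the length of a cycle $H$. A \emph{sink} is a vertex with no out-neighbour.

A vertex $v$ is a best response to a vertex $u$ on the other side exactly when $(u,v)$ is an arc or $u$ is a sink. So a $2$-cycle is a PNE, as is a pair of sinks on opposite sides, and as is an arc into a sink. Consequently,
\begin{equation}\label{eq:nopne}
\text{if there is no PNE, then one side has no sink and no arc enters a sink.}
\end{equation}

We use a random access machine with words of $O(\log n)$ bits. A \emph{query} reads one payoff, that is, it tests whether one ordered pair is an arc. If so, the arc is \emph{found}. The output lists the two supports with their rational probabilities. Logarithms are natural, and all estimates are uniform in $p$ over the stated ranges. Since $\Phi\ge1$, we may assume in Sections~\ref{sec:pure}--\ref{sec:fall} that $n$ exceeds a large absolute constant.

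\subsection{An interleaved algorithm}
\begin{tcolorbox}[title={The Algorithm}]
Run the following procedures in turn, one step each, until one returns an equilibrium.
\begin{enumerate}
\item \textsc{Scan}, which looks for a $2$-cycle (Section~\ref{sec:pure}).
\item \textsc{Sinks}, which looks for a sink on each side (Section~\ref{sec:pure}).
\item \textsc{Trees}, which looks for a cycle supporting an MNE (Section~\ref{sec:trees}).
\item \textsc{Fallback}, which always succeeds (Section~\ref{sec:fall}).
\end{enumerate}
\end{tcolorbox}

The first three procedures may give up, but they never return a wrong answer. Theorem~\ref{tm:fall} will bound the running time of \textsc{Fallback} by $e^{O(\log^4n)}+Y$, where $Y\ge0$ and $\E Y=O(1)$. Suppose that one of the first three procedures has expected running time $M$ and gives up with probability $\pi$. If it succeeds, the whole algorithm stops within a constant multiple of its running time. If not, we use the bound for \textsc{Fallback}. The expected running time of the algorithm is therefore
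\begin{equation}\label{eq:time}
O\left(M+\pi e^{O(\log^4n)}+1\right).
\end{equation}
No independence between the procedures is needed.

\section{Regime 0: pure Nash equilibria}\label{sec:pure}
We start with very large and very small $p$. The procedure \textsc{Scan} goes through the cells $(i,j)$ until it meets one with $a(i,j)=b(i,j)=1$. The procedure \textsc{Sinks} goes through the rows, querying the pairs leaving each row until it finds an arc, and stops at the first sink. It then does the same for the columns and returns the two sinks. Either procedure gives up if it runs out of candidates.

\begin{tcolorbox}
\begin{tm}\label{tm:pure}
If $p\ge n^{-1/2}$, then \textsc{Scan} takes expected time $O(p^{-2})$ and gives up with probability at most $e^{-n}$. If $np\le0.6\log n$, then \textsc{Sinks} takes expected time $O((e^{np}-1)/p)$ and gives up with probability $e^{-\Omega(n^{0.4})}$.
\end{tm}
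\end{tcolorbox}
\begin{proof}
Each of the $n^2$ cells stops \textsc{Scan} independently with probability $p^2$, which gives the first statement.

In \textsc{Sinks}, a vertex costs $(1-(1-p)^n)/p$ queries in expectation and is a sink with probability $(1-p)^n$, independently of earlier vertices. So each side costs at most $((1-p)^{-n}-1)/p$ queries in expectation. Now $(1-p)^{-n}=e^{np}(1+O(np^2))$. The inequality $xe^x\le(1+x)(e^x-1)$ gives $np^2e^{np}\le p(1+np)(e^{np}-1)$, and the time bound follows. Some side has no sink with probability at most $2\exp(-n(1-p)^n)=e^{-\Omega(n^{0.4})}$.
\end{proof}

\section{Combinatorial structures behind MNE}\label{sec:struct}
We use two structures. The first gives an equilibrium at once but may be absent. The second is available whenever there is no PNE.

\subsection{Clean cycles}
\begin{tcolorbox}
\begin{df}
A cycle $H$ of a digraph is \emph{clean} if no vertex of the digraph, on or off $H$, has two in-neighbours on $H$.
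\end{df}
\end{tcolorbox}
In the language of~\cite{CLVZ25}, these are the stable cycles with no chord. The following observation is known; see~\cite{AOV07,CLVZ25}.

\begin{tcolorbox}
\begin{lm}\label{lm:clean}
The uniform distributions on the rows and on the columns of a clean cycle $H$ form a Nash equilibrium.
\end{lm}
\end{tcolorbox}
\begin{proof}
Every vertex of $H$ earns $2/|H|$, and no vertex earns more.
\end{proof}

\subsection{Cyclic sets}
\begin{tcolorbox}
\begin{df}
A set $U\subseteq V$ is \emph{cyclic} if it is the vertex set of a family of vertex-disjoint cycles. It is \emph{feasible} if there are mixed strategies $\bm x,\bm y$, supported inside $U$, against which every vertex of $U$ is a best response.
\end{df}
\end{tcolorbox}
Feasibility of a given set is a linear program, and any solution is a Nash equilibrium. Let $Z\le4^n$ be the number of cyclic sets of $\D$, including the empty set. The proof below uses the standard device of perturbing a game to remove degeneracy; see~\cite{vS02}.

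\begin{tcolorbox}
\begin{lm}\label{lm:cyclic}
A win-lose game with no PNE has a feasible cyclic set. Such a set, together with an equilibrium, can be found in time $Z\cdot\poly(n)$.
\end{lm}
\end{tcolorbox}
\begin{proof}
Let $W$ be the set of non-sinks. By~\eqref{eq:nopne}, $W$ is non-empty, each of its vertices has an out-neighbour in $W$, and vertices outside $W$ always earn zero. Choose positive reals $(\alpha_v)_{v\in W}$ that are linearly independent over $\mathbb Q$. Consider the game on $W$ in which the earnings of each vertex $v$ are divided by $\alpha_v$. Take an equilibrium $(\bm x,\bm y)$ of this game, with supports $I\subseteq R$ and $J\subseteq C$.

Both equilibrium payoffs are positive, so $\bm A_{I,J}\,\bm y_J=\lambda\bm\alpha_I$ for some $\lambda>0$. If the rows of $\bm A_{I,J}$ were linearly dependent, they would satisfy a non-trivial rational relation, and so would the entries of $\bm\alpha_I$. Hence $\bm A_{I,J}$ has rank $|I|$. Likewise $\bm B_{I,J}$ has rank $|J|$. Both matrices are therefore square and non-singular. A non-zero term in each determinant gives a perfect matching of arcs from $J$ to $I$ and another from $I$ to $J$. Their union shows that $I\cup J$ is cyclic.

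Now let $\bm\alpha$ tend to the all-ones vector, along a sequence on which $(I,J)$ is constant and $(\bm x,\bm y)$ converges. The limit shows that $I\cup J$ is feasible in the original game.

To list the cyclic sets, decide the membership of the vertices one at a time. To test whether a partial decision extends to a cyclic set, delete the excluded vertices, add a loop at each undecided vertex, and ask for a spanning family of disjoint cycles. This is a bipartite matching problem. So backtracking lists all cyclic sets in time $Z\cdot\poly(n)$, and we test each for feasibility.
\end{proof}

\section{Regime 1: a clean cycle from two trees}\label{sec:trees}
Throughout this section,
\begin{equation}\label{eq:range}
0.4\log n/n\le p\le n^{-1/2}.
\end{equation}

\begin{tcolorbox}
\begin{tm}\label{tm:trees}
For $p$ satisfying~\eqref{eq:range}, \textsc{Trees} takes expected time $O(n+p^{-3/2})$ and gives up with probability $e^{-\Omega(n^{0.3})}$.
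\end{tm}
\end{tcolorbox}

\subsection{The tree-growing procedure}
Split $V$ into sets $V^+$ and $V^-$, each with at least $\lfloor n/2\rfloor$ rows and $\lfloor n/2\rfloor$ columns. A vertex is \emph{free} if it has never been placed in a tree. The procedure makes up to $\lfloor n^{0.3}\rfloor$ trials and gives up if they all fail.

\begin{tcolorbox}[title={One trial of \textsc{Trees}}]
\begin{enumerate}
\item Take a free row $o\in V^+$ as the common root of an out-tree $T^+$ and an in-tree $T^-$.
\item Perform up to $\lfloor n^{0.6}\rfloor$ rounds. In each round, extend $T^+$ by a column and then by a row, and do the same for $T^-$. Then query the pairs $(u,v)$ not yet tried, where $u$ is a row of $T^+$ and $v$ is a column of $T^-$. As soon as one of these \emph{closing queries} finds an arc, go to Step 3. If the rounds run out, the trial fails.
\item Let $H$ be the cycle formed by the path from $o$ to $u$ in $T^+$, the arc $(u,v)$, and the path from $v$ to $o$ in $T^-$. Query all pairs with tail on $H$. If $H$ is clean, return the equilibrium of Lemma~\ref{lm:clean}. Otherwise the trial fails.
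\end{enumerate}
\end{tcolorbox}

To extend $T^+$ by a column, take its oldest row $u$ that is not yet exhausted. Query $(u,w)$ for the free columns $w\in V^+$ in increasing order, resuming where $u$ last stopped. When an arc is found, add $w$ as a child of $u$. If the free columns run out first, declare $u$ \emph{exhausted} and continue with the next oldest row. If all rows of $T^+$ are exhausted, the trial fails. Extension by a row is symmetric. Extensions of $T^-$ work in the same way, but query $(w,u)$ for free $w\in V^-$.

All trials together use at most $5n^{0.9}$ vertices. So each of $V^+$ and $V^-$ always has at least $n/3$ free rows and $n/3$ free columns. We keep these four classes in linked lists. After $O(n)$ steps of preparation, the running time is proportional to the number of queries.

Fix a trial and condition on everything that precedes it. At its start,
\begin{equation}\label{eq:fresh}
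\text{every queried pair has a non-free end, and every found arc has a non-free tail.}
\end{equation}
Hence no pair queried in Step 2 was queried in an earlier trial. Nor is a pair repeated within Step 2: extensions of $T^+$ use pairs inside $V^+$, extensions of $T^-$ use pairs with tail in $V^-$, and closing queries go from $V^+$ to $V^-$. We may thus draw the answers in Step 2 from five independent infinite \emph{streams} of independent Bernoulli$(p)$ variables. There is one stream for each type of extension and one for the closing queries.

\subsection{The length of the cycle}
Put $\beta=\lfloor np/8\rfloor\ge2$. Call the trial \emph{regular} if, for every $j\ge1$, each of the four extension streams has at least $\beta j$ ones among its first $j\lfloor n/3\rfloor$ terms. This number of ones has mean at least $jnp/4\ge 2\beta j$. By the Chernoff bound,
\begin{equation}\label{eq:regular}
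\P(\text{the trial is not regular})\le4\sum_{j\ge1}e^{-jnp/32}=O(e^{-np/32})=o(1).
\end{equation}

\begin{tcolorbox}
\begin{cl}\label{cl:length}
In a regular trial no extension fails, and any cycle reached in Step 3 has length at most $\ell_0:=2\lceil\log_\beta n\rceil+5$.
\end{cl}
\end{tcolorbox}
\begin{proof}
An extension in round $t$ waits for the $t$th one of its stream. It has $t$ possible parents, counting exhausted ones. Each exhausted parent has consumed at least $n/3$ terms of this stream. So the $t$th one arrives before $\lceil t/\beta\rceil\le t$ parents are exhausted. The extension therefore succeeds, and the parent is the root or was added by round $\lceil t/\beta\rceil$.

Vertices added in round $1$ have depth at most $2$. By induction, those added by round $\beta^s$ have depth at most $s+2$. There are fewer than $n$ rounds, and the bound follows.
\end{proof}

If $p\ge n^{-0.7}$ then $\ell_0=O(1)$, and in any case $\ell_0=O(\log n)$. So, throughout~\eqref{eq:range},
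\begin{equation}\label{eq:ell}
n\ell_0=O(n+p^{-3/2}),\qquad n\ell_0^2p^2=O(1),\qquad \ell_0p^{1/2}=o(1).
\end{equation}

\subsection{An efficient search for Regime 1}
\begin{proof}[Proof of Theorem~\ref{tm:trees}]
We show that, whatever the past, a trial has expected cost $O(n+p^{-3/2})$ and succeeds with probability at least an absolute constant $\kappa>0$. The expected number of trials is then at most $1/\kappa$, and they all fail with probability at most $(1-\kappa)^{\lfloor n^{0.3}\rfloor}$. This will prove the theorem.

$\bullet$ \emph{The cost.} Let $G$ be the position of the first one in the closing stream, and let $\tau=\lceil\sqrt G\,\rceil$. Then $\E G=1/p$ and $\E\tau\le2p^{-1/2}$, and $\tau$ is independent of the extension streams. Since $t$ complete rounds make $t(t+1)$ closing queries, there are at most $\tau$ rounds. Each extension stream is read no further than its $\tau$th one. So Step 2 makes at most $4\E\tau/p+\E G=O(p^{-3/2})$ queries in expectation.

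Step 3 costs $O(n|H|)$, and always $|H|\le4\tau+1$. By Claim~\ref{cl:length} and~\eqref{eq:regular}, its expected cost is
\[
O\left(n\ell_0+np^{-1/2}e^{-np/32}\right)=O(n+p^{-3/2}),
\]
where we used~\eqref{eq:ell} and the fact that $npe^{-np/32}$ is bounded.

$\bullet$ \emph{The success probability.} With probability at least $3/4-o(1)$, the trial is regular and $G\le4/p$. In that case it reaches Step 3 within $3p^{-1/2}\le\lfloor n^{0.6}\rfloor$ rounds, with $|H|\le\ell_0$. Condition on any sequence of answers leading to such an outcome. The unqueried pairs are still independent Bernoulli$(p)$ variables, and the trees have at most $13p^{-1/2}$ vertices in total.

By~\eqref{eq:fresh}, a found arc with tail on $H$ is an arc of $T^+$, the closing arc, or an arc of the path from $v$ to $o$. These arcs have distinct heads, all in the trees. So the probability that a vertex $w$ has at most one in-neighbour on $H$ is at least $1-\ell_0p$ if $w$ is in a tree, and at least $1-\ell_0^2p^2$ otherwise. These events are independent for different $w$. Hence $H$ is clean with probability at least
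\[
(1-\ell_0p)^{13p^{-1/2}}(1-\ell_0^2p^2)^{2n},
\]
which is bounded away from zero by~\eqref{eq:ell}.
\end{proof}

\section{A fallback for all densities via switching}\label{sec:fall}
It remains to handle the rare games on which the fast searches give up. Let $L=\lceil\log^3n\rceil$.

\begin{tcolorbox}[title={\textsc{Fallback}}]
\begin{enumerate}
\item Return a PNE if there is one.
\item Otherwise, try all cycles of length at most $L$. If one is clean, return its equilibrium.
\item Otherwise, apply Lemma~\ref{lm:cyclic}.
\end{enumerate}
\end{tcolorbox}

Let $\B$ be the event that Step 3 is reached. The running time is at most $e^{O(\log^4n)}+Y$, where $Y=\poly(n)\,Z\,\mathbf 1_\B$.

\begin{tcolorbox}
\begin{tm}\label{tm:fall}
For all large $n$ and all $p\in(0,1)$, we have $\E[Z\mathbf 1_\B]\le3\cdot0.97^n$. In particular, $\E Y=O(1)$.
\end{tm}
\end{tcolorbox}

The proof rests on three lemmas.

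\subsection{The probability that many cycles all fail to be clean}
The first lemma concerns digraphs whose short cycles cannot be destroyed by deleting a few vertices. We select cycles by a fixed rule, so that we pay only for the arcs that spoil them and never for the choice of the cycles.

\begin{tcolorbox}
\begin{lm}\label{lm:switch}
Let $\mathcal D_m$ have $m$ vertices on each side and arc probability $p\le1/2$. Let $\F$ be a fixed family of cycles of length at most $\ell$ in the complete bipartite digraph on these vertices. Let $\gamma\in(0,1]$ satisfy $\gamma m\ge12\ell$. The probability that both
\begin{enumerate}
\item[(a)] no member of $\F$ is a clean cycle of $\mathcal D_m$, and
\item[(b)] $\mathcal D_m-X$ contains a member of $\F$ for every set $X$ of at most $\gamma m$ vertices,
\end{enumerate}
is at most $\theta^{\gamma m/4}$, where $\theta=500\gamma^{-2}\ell^4(p+mp^2)$.
\end{lm}
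\end{tcolorbox}
\begin{proof}
We may assume $\theta\le1$. Put $k=\lfloor\gamma m/(3\ell)\rfloor\ge\gamma m/(4\ell)$. Fix an order on $\F$. The \emph{greedy packing} of a digraph is obtained by going through $\F$ and taking each cycle that is present and is vertex-disjoint from those already taken.

A \emph{witness} for a cycle $H$ is either one arc that joins two vertices of $H$ but is not an arc of $H$, or two arcs from $H$ to a common vertex off $H$. Every cycle that is not clean has a witness. Give a set of $j$ arcs the weight $(p/(1-p))^j$. The possible witnesses for a given $H\in\F$ have total weight at most $\omega:=4\ell^2(p+mp^2)$.

Let $D$ satisfy (a) and (b), and set $X_0=\emptyset$. For $s=1,\dots,\ell$, carry out the following stage. Take the first $k$ cycles of the greedy packing of $D-X_{s-1}$, and choose a witness in $D$ for each. Let $W_s$ be the set of tails of the witness arcs, so that $|W_s|\le2k$, and put $X_s=X_{s-1}\cup W_s$. The $k$ cycles exist. Otherwise $X_{s-1}$ and the packing, which together have at most $3k\ell\le\gamma m$ vertices, would meet every member of $\F$ in $D$, contrary to (b).

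Different witnesses have disjoint sets of tails, so they share no arc. Let $D_s$ be $D$ with the witnesses of stages $1,\dots,s$ removed. The key point is that \emph{the cycles of stage $s$ are also the first $k$ cycles in the greedy packing of $D_s-X_{s-1}$.} Indeed, a witness arc of an earlier stage has its tail in $X_{s-1}$. A witness arc of stage $s$ is not an arc of its own cycle, and its tail lies on no other cycle of that stage. So $D_s-X_{s-1}$ is a subgraph of $D-X_{s-1}$ that retains these $k$ cycles, and the greedy rule makes the same first $k$ choices in both.

Now fix $D_\ell$ and $W_1,\dots,W_\ell$, and reconstruct $D=D_0$ backwards. Given $D_s$, the $k$ cycles of stage $s$ are determined, and $D_{s-1}$ is obtained by adding one witness for each. Adding a witness multiplies the probability of a digraph by the weight of the witness. So the digraphs $D$ leading to the fixed data have total probability at most $\P(\mathcal D_m=D_\ell)\,\omega^{k\ell}$.

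There are at most $(em/k)^{2k}\le(4e\ell/\gamma)^{2k}$ choices for each $W_s$. Summing over these and over $D_\ell$ gives the bound
\[
\left(16e^2\ell^2\gamma^{-2}\omega\right)^{k\ell}\le\theta^{k\ell}\le\theta^{\gamma m/4}.\qedhere
\]
\end{proof}

\subsection{The existence of a clean $4$-cycle}
When $p$ is of order $n^{-1/2}$, Lemma~\ref{lm:switch} with $m=n$ is too weak, so we apply it inside smaller blocks. We need two standard inequalities for independent arcs. The BK inequality~\cite{BK85} states that increasing events occur on pairwise disjoint sets of arcs with probability at most the product of their probabilities. Janson's inequality~\cite[Theorem~2.18]{JLR00} states that no member of a family of arc sets is present with probability at most $\exp(-\mu^2/\overline\Delta)$. Here $\mu$ is the expected number of members present, and $\overline\Delta$ is the expected number of ordered pairs of present members that share an arc, equal pairs included.

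\begin{tcolorbox}
\begin{lm}\label{lm:four}
If $n$ is large and $n^{-0.6}\le p\le2n^{-1/2}$, then $\D$ has no clean $4$-cycle with probability at most $e^{-2n}$.
\end{lm}
\end{tcolorbox}
\begin{proof}
Put $m=\lfloor n^{0.9}\rfloor$ and take $\lfloor n/m\rfloor$ disjoint blocks, each with $m$ rows and $m$ columns. Whether a block contains a $4$-cycle that is clean in $\D$ depends only on the pairs with tail in the block. These events are independent, so it suffices to show that one block fails with probability at most $e^{-3m}$.

Fix a block. Call two of its rows, or two of its columns, \emph{compatible} if they have no common out-neighbour outside the block.

\medskip\noindent{\bf Step 1: many pairs are compatible.}
A given pair is compatible with probability at least $(1-p^2)^n\ge e^{-5}$. Fix a constant $k$ with $(1-e^{-5})^{(k-1)/2}\le e^{-21}$. Call a set of $k$ rows of the block \emph{bad} if it contains no compatible pair. If a set is bad, then either some column has three in-neighbours in it, or its $\binom k2$ pairs have distinct common out-neighbours outside the block. By the BK inequality, a given set is bad with probability at most
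\[
k^3np^3+(1-e^{-5})^{\binom k2}\le e^{-20k}.
\]

We now average over disjoint sets, as in Hoeffding's treatment of $U$-statistics~\cite{Hoe63}. Put $\rho=1/(2k^2)$ and $g=\lfloor m/k\rfloor$. Choose $g$ disjoint $k$-sets of rows of the block uniformly at random, independently of $\D$. Disjoint sets are bad independently, so at least half of them are bad with probability at most $2^ge^{-10kg}$.

On the other hand, fix a digraph in which fewer than $\rho\binom m2$ row pairs are compatible. Each chosen set then contains a compatible pair with probability at most $\rho\binom k2\le1/4$. By Markov's inequality, at least half of the sets are bad with probability at least $1/2$. Therefore
\[
\P\left(\text{fewer than $\rho\tbinom m2$ row pairs are compatible}\right)\le2^{g+1}e^{-10kg}\le e^{-4m}.
\]
The same bound holds for the columns.

\medskip\noindent{\bf Step 2: some compatible pairs form a clean cycle.}
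Condition on the arcs leaving the block, and suppose that each side has at least $\rho\binom m2$ compatible pairs. The arcs inside the block still form a copy of $\mathcal D_m$. Let $\F$ consist of the potential $4$-cycles in the block whose row pair and column pair are both compatible. A member of $\F$ that is clean in $\mathcal D_m$ is clean in $\D$.

Put $\gamma=\rho/8$ and fix a set $X$ of at most $\gamma m$ vertices of the block. On each side, at least $\rho\binom m2-\gamma m^2\ge\rho m^2/4$ compatible pairs avoid $X$. So the expected number of members of $\F$ in $\mathcal D_m-X$ is $\mu\ge\rho^2m^4p^4/16$. Two distinct $4$-cycles with a common arc share exactly one arc or exactly two consecutive arcs. Hence $\overline\Delta\le\mu(1+4m^2p^3+4mp^2)$, and
\[
\mu^2/\overline\Delta=\Omega\left(\min\{m^4p^4,\ m^2p,\ m^3p^2\}\right)=\Omega(mn^{0.3}).
\]
By Janson's inequality and a union bound over $X$, property (b) of Lemma~\ref{lm:switch} fails with probability at most $4^me^{-\Omega(mn^{0.3})}$. That lemma applies with $\ell=4$ and $\theta=O(n^{-0.1})$. In total, the block fails with probability at most
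\[
2e^{-4m}+4^me^{-\Omega(mn^{0.3})}+n^{-\Omega(m)}\le e^{-3m}.\qedhere
\]
\end{proof}

\subsection{Cyclic sets in nearly acyclic digraphs}
A \emph{feedback set} is a set of vertices that meets every cycle. In the next lemma we count pairs consisting of a digraph and one of its cyclic sets. A small feedback set forces almost $n^2$ arcs to be absent, and this cost outweighs the number of pairs, whatever the value of $p$.

\begin{tcolorbox}
\begin{lm}\label{lm:count}
There is an absolute constant $\delta\in(0,1)$ with the following property. Let $\mathcal E$ be the event that one side of $\D$ has no sink and $\D$ has a feedback set of size at most $\delta n$. Then $\E[Z\mathbf 1_{\mathcal E}]\le2\cdot0.97^n$ for all large $n$ and all $p\in(0,1)$.
\end{lm}
\end{tcolorbox}
\begin{proof}
By symmetry, at the cost of a factor $2$, we consider only digraphs $D$ with no sink in $C$. Let $X$ be a feedback set of $D$ with $|X|\le\delta n$. Let $U$ be a cyclic set with a chosen partition into cycles, and put $U'=U\setminus X$. Deleting all arcs with tail in $X$ leaves an acyclic digraph $D'$.

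List the vertices one at a time, as follows. An unlisted vertex is \emph{ready} if all its out-neighbours in $D'$ have been listed. If some vertex outside $U'$ is ready, list the first such vertex in a fixed order on $V$. Otherwise list any ready vertex; one exists because $D'$ is acyclic. Cut the final list into $25$ non-empty intervals of at most $\lceil2n/25\rceil$ vertices each, numbered in order. Let $h(v)$ be the number of the interval containing $v$.

Define a map $f$ on the non-sinks of $D$. If $v\in U$, let $f(v)$ be the successor of $v$ on its cycle. Otherwise let $f(v)$ be the out-neighbour of $v$ that is listed last. The domain of $f$ contains $C$, and
\begin{enumerate}
\item[(1)] $(v,f(v))$ is an arc for each $v$ in the domain of $f$;
\item[(2)] $(v,w)$ is not an arc whenever $v\notin X$ and $h(w)>h(v)$.
\end{enumerate}

\begin{cl}\label{cl:code}
If $\delta$ is small enough and $n$ is large, then for each $f$ at most $1.05^n$ triples $(X,U,h)$ arise together with $f$, over all digraphs $D$.
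\end{cl}

Assume the claim, and take $\delta\le0.005$. Among the $n^2$ pairs consisting of a row and a column, at most $\delta n^2$ meet $X$. At most $25\lceil2n/25\rceil^2/4=(0.04+o(1))n^2$ lie within one interval. So (2) forbids at least $0.95n^2$ arcs. For fixed $(f,X,U,h)$, the probability that $\D$ satisfies (1) and (2) is thus at most $p^{|\mathrm{dom}f|}e^{-0.95pn^2}$.

Write $d=np$. Each column has $n$ possible images under $f$, and each row has $n$ possible images or none. So $\sum_fp^{|\mathrm{dom}f|}\le d^n(1+d)^n$. Different cyclic sets of a digraph give different quadruples, and therefore
\[
\E[Z\mathbf 1_{\mathcal E}]\le2\left(1.05\,d(1+d)e^{-0.95d}\right)^n.
\]
The function $d(1+d)e^{-0.95d}$ is largest at the positive root of $0.95d^2-1.05d-1$, namely $d=1.717\ldots$, where its value is less than $0.92$. As $1.05\cdot0.92<0.97$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:code}]
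We describe a triple by a small amount of data.

First specify $X$ and $U\cap X$. Each cycle in the partition of $U$ meets $X$. So $U$ is the union of the $f$-orbits of the vertices in $U\cap X$, and is now determined.

Next, $U'$ splits into at most $\delta n$ paths that follow $f$. By (1) and (2), $h$ is non-increasing along each of them. So $h$ is determined on $U'$ once we specify how many vertices each path has in each interval. These are at most $25\lfloor\delta n\rfloor$ non-negative integers with sum at most $2n$.

Finally specify the first vertex of each interval. We check that this determines $h$ everywhere. Break the list into \emph{runs} by cutting just before each vertex of $U'$. A vertex $v\notin U'$ is ready from the start if it lies in $X$ or outside the domain of $f$. Otherwise it becomes ready exactly when $f(v)$ is listed. Moreover, a vertex $u\in U'$ is listed only when no vertex outside $U'$ is ready. Hence the run that begins at $u$ is determined, as a sequence, by $u$, $f$, $X$ and $U'$. The initial run is determined in the same way. We know $h$ at the first vertex of every run, its value being $1$ for the initial run. Within a run, $h$ goes up by one precisely at the specified first vertices. So $h$ is determined.

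The number of possible data is at most
\[
\Bigg(\sum_{j\le\delta n}\binom{2n}j\Bigg)^2\binom{2n+25\lfloor\delta n\rfloor}{25\lfloor\delta n\rfloor}(2n)^{25}
=\exp\big(O(\delta\log(1/\delta))\,n+O(\log n)\big),
\]
which is at most $1.05^n$ for small $\delta$ and large $n$.
\end{proof}

\subsection{An efficient algorithm for every $p$}
We link Lemmas~\ref{lm:switch} and~\ref{lm:count} by a theorem of Seymour~\cite{Sey95}. A \emph{fractional packing} assigns non-negative weights to the cycles of a digraph, with total weight at most $1$ through each vertex. Seymour proved that if every fractional packing has total weight at most $k$, where $k\ge3$, then there is a feedback set of size $O(k\log k\log\log k)$. For a digraph with at most $2n$ vertices and no cycle of length at most $L$, we may take $k=2n/L$. Such a digraph therefore has a feedback set of size $o(n)$.

\begin{proof}[Proof of Theorem~\ref{tm:fall}]
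Recall that $Z\le4^n$.

\noindent{\bf Case 1: $p\ge n^{-0.6}$.} If $p\le2n^{-1/2}$, then $\P(\B)\le e^{-2n}$ by Lemma~\ref{lm:four}. If $p>2n^{-1/2}$, then $\P(\B)\le(1-p^2)^{n^2}\le e^{-4n}$. Either way, $\E[Z\mathbf 1_\B]\le(4/e^2)^n\le0.97^n$.

\noindent{\bf Case 2: $p<n^{-0.6}$.} Apply Lemma~\ref{lm:switch} with $m=n$, $\ell=L$ and $\gamma=\delta/2$, and let $\F$ consist of all cycles of length at most $L$. Here $\theta=O(n^{-0.2}\log^{12}n)$. Property (a) holds on $\B$. So the part of $\B$ on which (b) holds has probability $n^{-\Omega(n)}$.

On the rest of $\B$, some set of at most $\delta n/2$ vertices meets all cycles of length at most $L$. By Seymour's theorem it extends to a feedback set of size at most $\delta n$. Together with~\eqref{eq:nopne}, this shows that $\mathcal E$ holds. Lemma~\ref{lm:count} now gives
\[
\E[Z\mathbf 1_\B]\le4^nn^{-\Omega(n)}+2\cdot0.97^n\le3\cdot0.97^n.\qedhere
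\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}(i)]
The algorithm is exact by Lemmas~\ref{lm:clean} and~\ref{lm:cyclic}, and it makes no use of $p$. Write $\Phi_1=p^{-2}$, $\Phi_2=n+p^{-3/2}$ and $\Phi_3=(e^{np}-1)/p$. By~\eqref{eq:time} and Theorems~\ref{tm:pure} and~\ref{tm:trees}, the expected running time is
\[
O(\Phi_1)\text{ if }p\ge n^{-1/2},\qquad
O(\Phi_2)\text{ if \eqref{eq:range} holds},\qquad
O(\Phi_3)\text{ if }np\le0.6\log n.
\]
Note that $\Phi_2,\Phi_3\ge n$. If $p\ge n^{-1/2}$, then $\Phi_1\le n$ and so $\Phi=\Phi_1$.

Let $p<n^{-1/2}$. Then $\Phi_2\le2\Phi_1$, so it suffices to obtain $O(\min\{\Phi_2,\Phi_3\})$. If $np>0.6\log n$, then $e^{np}-1\ge p^{-1/2}$, so $\Phi_2\le2\Phi_3$ and the second bound suffices. If $np<0.4\log n$, then $e^{np}\le p^{-1/2}$, so $\Phi_3\le\Phi_2$ and the third bound suffices. In between, both bounds apply.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}
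We now count only queries. By conditioning on its random choices, we may assume that the algorithm is deterministic. This preserves exactness almost surely, since there are finitely many games of each size. We may also assume that no query is repeated.

\subsection{What an exact algorithm must find}
Call a vertex a \emph{near-sink} if at least $n-1$ pairs leaving it have been queried and none of them is an arc.

\begin{tcolorbox}
\begin{lm}\label{lm:cert}
When an exact algorithm stops, it has found a cycle or a near-sink. If it stops after at most $n-2$ queries, it has found a $2$-cycle.
\end{lm}
\end{tcolorbox}
\begin{proof}
The output must be an equilibrium of every game consistent with the answers. Let $S$ be the union of its two supports, and let $D_0$ be the digraph of found arcs.

Suppose that $D_0$ is acyclic. Then some $v\in S$ has no in-neighbour in $S$, so $v$ earns zero in $D_0$. Take $u\in S$ on the other side. Since $v$ is a best response, $u$ is a sink of $D_0$. If a pair $(u,w)$ with $w\ne v$ were unqueried, adding that arc to $D_0$ would make $w$ better than $v$. So $u$ is a near-sink.

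Now suppose that at most $n-2$ queries were made, and take any $u,v\in S$ on opposite sides. Some $w\ne v$ on the side of $v$ is the head of no queried pair. Add all arcs into $w$ to $D_0$. Then $w$ earns $1$, so $v$ must earn $1$, and $(u,v)$ is a found arc. By symmetry, so is $(v,u)$.
\end{proof}

\subsection{The probability of finding it quickly}
\begin{tcolorbox}
\begin{lm}\label{lm:queries}
Let $q,K>0$ and $n\ge2$. Within its first $\lfloor q\rfloor$ queries, an algorithm finds
\begin{enumerate}
\item[(a)] a $2$-cycle with probability at most $qp^2$;
\item[(b)] a cycle with probability at most $qp/K+2K^2p$;
\item[(c)] a near-sink with probability at most $4qp/(e^{np}-1)$.
\end{enumerate}
\end{lm}
\end{tcolorbox}
\begin{proof}
(a) At most $q$ cells $(i,j)$ are touched. When a cell is first touched, its two payoffs both equal $1$ with conditional probability $p^2$.

(b) The expected number of found arcs is at most $qp$, so it exceeds $K$ with probability at most $qp/K$. Call a query \emph{risky} if at most $K$ arcs have been found so far and both of its ends lie on found arcs. There are at most $2K^2$ risky queries, and each finds an arc with conditional probability $p$. If at most $K$ arcs are found in total, then any query that closes a cycle is risky.

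(c) Suppose that $k$ pairs leaving a vertex have been queried. Give the vertex potential $(1-p)^{-k}-1$ if none of them is an arc, and potential zero otherwise. In the first case, one more query at this vertex changes its potential in expectation by
\[
(1-p)\big((1-p)^{-k-1}-1\big)-\big((1-p)^{-k}-1\big)=p.
\]
In the second case nothing changes. Stop the algorithm after $\lfloor q\rfloor$ queries, or earlier if a near-sink appears. The total potential is non-negative and has expectation at most $qp$. A near-sink has potential at least $e^{(n-1)p}-1$. Moreover,
\[
e^{np}-1=e^p(e^{(n-1)p}-1)+(e^p-1)\le4(e^{(n-1)p}-1).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}(ii)]
Let $Q$ be the number of queries, and put
\[
M_1=\min\{n,\ p^{-2}\},\qquad M_2=\min\{p^{-3/2},\ (e^{np}-1)/p\}.
\]
Then $\Phi\le M_1+M_2$. Since $M_1/3\le n-2$, Lemma~\ref{lm:cert} and Lemma~\ref{lm:queries}(a) give $\P(Q\le M_1/3)\le1/3$. Hence $M_1\le6\,\E Q$.

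Next take $q=M_2/32$ and $K=p^{-1/2}/4$. Lemma~\ref{lm:cert} and parts (b) and (c) of Lemma~\ref{lm:queries} give $\P(Q\le q)\le3/8$. Hence $M_2\le64\,\E Q$, and $\Phi\le70\,\E Q$.
\end{proof}

\subsection{Algorithms that may err}
In the following range $\Phi=\Theta(p^{-3/2})$, and the range includes a density at which $\Phi$ has its largest order. Here the lower bound does not depend on exactness.

\begin{tcolorbox}
\begin{tm}\label{tm:error}
Let $2\log n/n\le p\le n^{-2/3}$. An algorithm that makes at most $q=o(p^{-3/2})$ queries returns a Nash equilibrium with probability $o(1)$ as $n\to\infty$.
\end{tm}
\end{tcolorbox}
\begin{proof}
The digraph has a sink with probability at most $2ne^{-np}=o(1)$. By Lemma~\ref{lm:queries}(b) with $K=q^{1/3}$, the algorithm finds a cycle with probability $o(1)$. Condition on a sequence of answers containing no cycle, and let $(\bm x,\bm y)$ be the output. Some vertex in the supports has no found arc entering it from the supports. By symmetry, assume that it is a row $r$. If there is no sink and the output is an equilibrium, then the earnings of $r$ are positive and are maximal among the rows. We show that this has conditional probability $o(1)$, uniformly in the answers.

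Let $\xi=\sum_jy_j\eta_j$, where $j$ runs over the support of $\bm y$ and the $\eta_j$ are independent Bernoulli$(p)$ variables. Fix an integer $k$, and choose $k$ rows other than $r$ that each have at most $2q/n$ queried entries in $\bm A$. Resample the queried entries of $\bm A$ in $r$ and in these rows. Their earnings become independent copies $\xi_0,\xi_1,\dots,\xi_k$ of $\xi$. The earnings of $r$ cannot decrease. The earnings of one of the others increase with probability at most $2kpq/n=o(1)$. It is thus enough to bound the probability of the event
\[
\mathcal M=\{\xi_0>0\text{ and }\xi_0\ge\max(\xi_1,\dots,\xi_k)\}.
\]

Fix $\varepsilon\in(0,1)$, and let $t$ be the least positive value of $\xi$ with $\P(\xi>t)\le\varepsilon^2$. Reveal the $\eta_j$ in order. The partial sum first reaches at least $t$ at one of the last $\lceil\varepsilon/p\rceil$ indices with probability at most $\varepsilon+p$. If it does so earlier, then a later term is positive, and hence $\xi>t$, with conditional probability at least $1-e^{-\varepsilon}\ge\varepsilon/2$. It follows that $\P(\xi\ge t)\le3\varepsilon+p$.

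Given $\xi_0$ with $0<\xi_0<t$, each of $\xi_1,\dots,\xi_k$ exceeds it independently with probability more than $\varepsilon^2$. Hence $\P(\mathcal M)\le3\varepsilon+p+(1-\varepsilon^2)^k$. Let $n\to\infty$, then $k\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\section{Conclusion}
For every $p\in(0,1)$, the best exact algorithm for a random $n\times n$ win-lose game takes expected time $\Theta(\Phi(n,p))$. Three questions are not settled by these arguments. Lemma~\ref{lm:count} is a first moment estimate, so it does not bound the higher moments of the running time. The optimal rate is open when the two players have different densities. Finally, Theorem~\ref{tm:error} covers only part of the range of $p$, and elsewhere the complexity of algorithms that may err remains to be determined.

\end{document}
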